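# How hard it is to find matroid cuts in learning Bayesian network structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that the separation problem for the matroid inequalities used in Bayesian network structure learning is NEXP-complete, even if every variable has at most two parents. In particular, it has no polynomial algorithm, and this needs no unproved assumption. The proof also shows that it is NEXP-complete to decide whether a matroid of rank three is the truncation of a matroid of a given rank. The inequalities are nevertheless strong. On natural random instances they determine the optimal score up to a constant factor, whereas the matroids representable over a given field leave an almost linear gap.

## 1 INTRODUCTION

This theoretical paper concerns the *integer linear programming* (ILP) approach to learning *Bayesian network* (BN) structure. It determines the cost of using matroids as a source of cutting planes. The answer depends on a classic question of matroid theory, so both topics are recalled first.

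### 1.1 CUTTING PLANES IN LEARNING

In the ILP approach, a linear score is maximized over the *family-variable polytope*, whose vertices encode acyclic directed graphs. One solves a relaxation, looks for a valid inequality violated by its solution, adds the inequality and repeats. The search for a violated inequality in a given class is the *separation problem* for that class.

Jaakkola *et al.* (2010) introduced the cluster inequalities and Cussens (2011) the $k$-cluster inequalities. Bartlett and Cussens (2013) found that further facets speed up the computation. Building on the work published in (Cussens, Haws, Studený, 2017), Studený (2015) showed that every connected matroid on at least two variables gives a facet, with uniform matroids giving the $k$-cluster inequalities. He concluded by asking for a fast separation algorithm for the whole class of matroid inequalities.

The closest earlier result is due to Cussens, Järvisalo, Korhonen and Bartlett (2017). They proved that separating cluster inequalities is NP-hard, already with two parents per variable; see (Hannula, 2024) for a related result on information inequalities. That problem belongs to NP, and in practice it is solved by a small auxiliary integer program. One could hope for the same with general matroids.

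The main result of this paper rules this out: separation of matroid inequalities is complete for *nondeterministic exponential time* (NEXP). This remains true if

- parent sets have at most two elements,
- the inequalities of all representable matroids are already satisfied, and
- on $n$ variables, either no inequality is violated or one is violated by $n^{1-\delta}$, for any fixed $\delta>0$.

The learning problem with listed local scores is in NP, and $\mathrm{NP}\neq\mathrm{NEXP}$. Finding these facets is therefore provably harder than the problem they are meant to solve.

A second result shows that the non-representable matroids, which cause the difficulty, cannot be dropped without a large loss in the strength of the relaxation.

### 1.2 ERECTIONS OF MATROIDS

A simple matroid of rank three is a configuration of points and lines. Crapo (1970) initiated the study of *erections*, which raise the rank of a matroid by one and keep the original as the truncation. Knuth's (1975) procedure decides in polynomial time whether a configuration can be erected to rank four. Here it is shown that deciding whether a given rank can be reached by repeated erections is NEXP-complete.

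The proof first encodes an exponentially large search problem in the ranks of polynomially many sets. Extension problems of this kind were studied by Bhaskar and Kumar (2020), and Seshadhri and Vondrák (2014) observed that submodular inequalities can transmit constraints between distant sets. The ranks of large sets are then enforced using collinear triples only. The tool for this step is the truncation of Dilworth (1944), viewed, following Mason (1977), as a section by a generic hyperplane.

### 1.3 PAPER STRUCTURE

Definitions and quoted results are collected in § 2. In § 3 quantified formulas are encoded by submodular functions. The two completeness theorems are proved in § 4. The example in § 5 shows the strength of non-representable matroids, and § 6 discusses the consequences.

## 2 BASIC CONCEPTS

All ground sets are finite, and $\log$ is the binary logarithm. We write $B+a$ for $B\cup\{a\}$ and, for a set function $f$,
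$$f(a\,|\,B):=f(B+a)-f(B).$$
For distinct $a,b\notin B$, the sets $B$, $B+a$, $B+b$, $B+a+b$ form a *square*. The *excess* of $f$ on it is $f(a\,|\,B)-f(a\,|\,B+b)$. A function is *submodular* iff all its excesses are non-negative.

### 2.1 CONCEPTS FROM MATROID THEORY

We follow (Oxley, 2011) and identify a matroid with its rank function $r$. A set $Y$ *spans* $a$ if $r(a\,|\,Y)=0$. A matroid is *simple* if all sets of at most two elements are independent. Its three-element circuits are then called *collinear triples*. The *line* through distinct points $a,b$ consists of all points spanned by $\{a,b\}$. A matroid is *connected* if any two elements lie in a common circuit. Its *truncation* to rank $k$ is $\min\{r,k\}$.

Three standard facts will be used.

**(M1)** Let $\varphi$ be a non-decreasing integer-valued submodular function. The sets $I$ such that $|J|\le\varphi(J)$ for all non-empty $J\subseteq I$ are the independent sets of a matroid. If $\varphi(\emptyset)=0$, its rank function is $Y\mapsto\min_{J\subseteq Y}\{\varphi(J)+|Y\setminus J|\}$. See (Oxley, 2011, § 11.1).

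**(M2)** Given a matroid on $E$ and $S\subseteq E$, one can add a point $p$ *freely to the span of* $S$. The extension has the same rank, and a set $Y\subseteq E$ spans $p$ iff it spans all of $S$. See (Oxley, 2011, § 7.2).

**(M3)** The *Vámos matroid* has eight elements and rank four. All its three-element sets are independent, and it is not representable over any field.

### 2.2 MATROID INEQUALITIES

Let $N$ be the set of BN variables and $n:=|N|$. Vectors $\eta$ have components $\eta(a\,|\,B)$ for $a\in N$ and $\emptyset\ne B\subseteq N\setminus\{a\}$. We put
$$\eta(a\,|\,\emptyset):=1-\sum_{B\ne\emptyset}\eta(a\,|\,B).$$
Let $\mathsf P$ be the set of vectors with $\eta(a\,|\,B)\geq 0$ for all $a$ and $B$, including $B=\emptyset$. An acyclic directed graph $G$ is encoded by the zero-one vector $\eta_G$ with $\eta_G(a\,|\,B)=1$ iff $B$ is the parent set $\mathrm{pa}_G(a)$. The convex hull of these vectors is the family-variable polytope $\mathsf F$.

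Let $r$ be a connected matroid on $C\subseteq N$, $|C|\ge2$, extended to $N$ by loops. Its *matroid inequality* is
$$\sum_{a\in C}\ \sum_{B:\ r(a|B)=0}\eta(a\,|\,B)\ \le\ |C|-r(C).\tag{1}$$
It defines a facet of $\mathsf F$ (Studený, 2015, Theorem 3). Let $\mathsf M$ be the set of $\eta\in\mathsf P$ satisfying all inequalities (1). In its decision form, the *separation problem* asks whether a rational $\eta\in\mathsf P$, given by $N$ and the list of its non-zero components, lies outside $\mathsf M$.

For any matroid $r$ on $N$ define the *slack*
$$\sigma_\eta(r):=\sum_{a\in N}\ \sum_{B\subseteq N\setminus\{a\}}\eta(a\,|\,B)\,r(a\,|\,B)\ -\ r(N).$$
For the matroid in (1), this is the right-hand side minus the left-hand side. The slack is additive over connected components and vanishes for one-element components. Hence $\eta\in\mathsf P$ belongs to $\mathsf M$ iff $\sigma_\eta(r)\ge0$ for *all* matroids $r$ on $N$. Likewise, $\eta$ satisfies the inequalities of all representable connected matroids iff $\sigma_\eta(r)\geq 0$ for all representable $r$.

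Write $\sigma_G$ for $\sigma_{\eta_G}$. Order $N$ so that parents precede children, and let $\mathrm{pre}(a)$ be the set of predecessors of $a$. Then
$$\sigma_G(r)=\sum_{a\in N}\big[\,r(a\,|\,\mathrm{pa}_G(a))-r(a\,|\,\mathrm{pre}(a))\,\big]$$
is a sum of non-negative integers. Any childless node can be put last, so
$$\sigma_G(r)=0\ \text{ and }\ a\text{ childless}\quad\Rightarrow\quad r(a\,|\,\mathrm{pa}_G(a))=r(a\,|\,N\setminus\{a\}).\tag{2}$$

### 2.3 DEPENDENCY QUANTIFIED FORMULAS

A *dependency quantified Boolean formula* (DQBF) has a set $X$ of universal variables, existential variables $y_1,\dots,y_q$ with dependency sets $D_j\subseteq X$, and a list of clauses in all these variables. Assignments to $X$ are identified with sets $S\subseteq X$.

The formula is *true* if there are Boolean functions $y_j(S)$, depending only on $S\cap D_j$, that satisfy every clause for every $S$. Deciding this is NEXP-complete (Peterson, Reif, Azhar, 2001). The clausal form is no restriction, since auxiliary variables may depend on all of $X$.

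## 3 SUBMODULAR FUNCTIONS

The functions $y_j$ have exponentially many values. This section shows how to control all of them by prescribing polynomially many ranks.

### 3.1 SYSTEMS OF TABLES

A *table* is an integer-valued submodular function on the subsets of $X$. A *table system* has unknown tables $f_i$, $i\in I$, and two kinds of requirements:

- prescribed values $f_i(S)$, which for every $i$ include those at $S=\emptyset$ and $S=X$;
- inequalities, to hold at every $S\subseteq X$, of the form
$$f_j+f_k\ \ge\ f_i+f_l.\tag{3}$$

The system is *graded* if every index has a *level* in $\{1,\dots,5\}$ and, in each inequality (3), the levels of $i,j,k,l$ are $\lambda-1,\lambda,\lambda,\lambda+1$ for some $\lambda$.

**LEMMA 1** *From a DQBF one can compute in polynomial time a graded table system that is solvable iff the formula is true. One can also compute a polynomially bounded integer $K\geq 1$ that bounds in absolute value all prescribed values and, if the formula is true, all values of some solution.*

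**Proof:** Add new universal variables $u,v$ to $X$ and to every $D_j$, and add the literals $\neg u$ and $v$ to every clause. This does not change the truth of the formula. If it is true, it now has a solution in which $y_j(S)=0$ unless $u\in S$ and $v\notin S$.

If a table has the same increment $f(x\,|\,S)$ at $S=\emptyset$ and at $S=X\setminus\{x\}$, then by submodularity it has this increment at every $S\not\ni x$. So a table can be forced to equal any given integer affine function of the indicator vector of $S$: prescribe its values at $\emptyset$, $X$, all singletons and their complements. Let $f_0$ be a table forced in this way to be zero.

For each $j$ take two unknown tables $f_j,f'_j$. Prescribe both to equal
$$Q_j(S):=-|S\cap D_j|^2$$
at $\emptyset$, at $X$, and at $\{x\}$ and $X\setminus\{x\}$ for all $x\notin D_j$. Then $d_j:=f_j-f'_j$ depends only on $S\cap D_j$.

Consider a clause. Let $J^+$ and $J^-$ index its positive and negative existential literals. Let $\nu(S)$ be the number of its true universal literals, which is an affine function. Require
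$$\nu+\sum_{j\in J^+}d_j+\sum_{j\in J^-}(1-d_j)\ \ge\ 1.\tag{4}$$

Suppose these requirements hold, and declare $y_j(S)$ true iff $d_j(S)\ge1$. The summands in (4) are integers, so one of them is at least $1$, and the clause is satisfied.

Conversely, if the formula is true, take $f'_j=Q_j$ and $f_j=Q_j+y_j$, with $y_j$ as in the first paragraph. These functions have the prescribed values. On a square with both directions in $D_j$, the excess of $Q_j$ is $2$ and that of $y_j$ is at least $-2$. On other squares both excesses vanish. Hence $f_j$ and $f'_j$ are tables.

After rearranging, and with a table for $\nu+|J^-|-1$, (4) compares two sums of tables. Introduce an unknown table for each partial sum, and prescribe its known values at $\emptyset$ and $X$. An equation $f+f'=f''+f_0$ is a pair of inequalities (3). The final comparison takes the form (3) after $f_0$ is added to both sides.

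To grade the system, replace each table $f$ by copies $f^1,\dots,f^5$ of levels $1,\dots,5$ with the same prescribed values. All copies of $f_0$ are zero. For $\lambda=2,3$ require
$$f^{\lambda+1}+f_0^{\lambda+1}\ge f^{\lambda}+f_0^{\lambda+2},\qquad f^{\lambda}+f_0^{\lambda}\ge f_0^{\lambda-1}+f^{\lambda+1}.$$
These say that $f^2=f^3=f^4$. Replace each earlier inequality (3) by $f_j^3+f_k^3\ge f_i^2+f_l^4$. All numbers involved have explicit polynomial bounds. □

### 3.2 PRESCRIBED RANKS

A *rank prescription* is a set $E$ with a list of pairs $(S_i,k_i)$, where $S_i\subseteq E$ and $3\le k_i\le|S_i|$. A matroid whose ground set contains $E$ *meets* the prescription if $r(S_i)=k_i$ for all $i$.

**LEMMA 2** *From a DQBF one can compute in polynomial time a rank prescription with the following properties.*

*(a) If the formula is true, the prescription is met by a matroid on $E$ in which all sets of at most three elements are independent.*

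*(b) If a matroid meets the prescription, then the formula is true and the matroid is not representable over any field.*

**Proof:** Take the system from Lemma 1. We pack all its tables into one submodular function.

*Control sets.* For each inequality $t$ of the form (3) take three new elements $t_0,t_1,t_2$. Its *corners* are
$$\{t_0\},\quad\{t_0,t_1\},\quad\{t_0,t_2\},\quad\{t_0,t_1,t_2\},$$
labelled $i,j,k,l$ respectively. The second and third are its *middle corners*. Let $W$ consist of $I$ and all the new elements. For $i\in I$, give the singleton $\{i\}$ the label $i$.

For $c\subseteq W$, consider the labels of all labelled subsets of $c$. If there are none, put $h(c)=0$ and $f_c=0$. Otherwise let $\lambda$ be their highest level.

- If exactly one label $i$ has level $\lambda$, put $h(c)=2\lambda$ and $f_c=f_i$.
- If several distinct labels have level $\lambda$, put $h(c)=2\lambda+1$ and $f_c=0$.

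Then $0\le h\le11$, and
$$c\subseteq c'\quad\Rightarrow\quad h(c)\le h(c'),\ \text{ with }f_c=f_{c'}\text{ in case of equality.}\tag{5}$$
If $c$ is a corner labelled $i$, the grading ensures that $c$, $c+i$ and $\{i\}$ have the same value of $h$, namely twice the level of $i$, and the same table $f_i$.

Put $\beta(c):=-|c|^2-1$ for middle corners and $\beta(c):=-|c|^2$ otherwise. The excess of $\beta$ on a square is at least $1$ unless both middle sets of the square are middle corners. Middle corners of different inequalities are disjoint, so this exception occurs only on the square formed by the corners of one inequality. On that square both $\beta$ and $h$ have excess $0$.

*The packed function.* Given a solution bounded by $K$, define for $c\subseteq W$ and $S\subseteq X$
$$g(c\cup S):=f_c(S)-K_1h(c)|S|+K_2\beta(c)+K_3(|c|+|S|),\tag{6}$$
where
$$K_1=4K,\qquad K_2=4(K+11K_1|X|),\qquad K_3=2K_2(|W|^2+2)+3.$$
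We check that $g$ has non-negative excess on every square.

- If both directions are in $X$, this follows from the submodularity of $f_c$.
- If the directions are $e\in W$ and $x\in X$, the excess is
$$f_c(x\,|\,S)-f_{c+e}(x\,|\,S)+K_1\big(h(c+e)-h(c)\big).$$
By (5) it is zero when $h(c+e)=h(c)$. Otherwise it is at least $K_1-4K=0$.
- If both directions are in $W$, the first two terms of (6) contribute at least $-K_2$. The third term compensates for this, except on the corners of an inequality. There the excess is exactly $f_j(S)+f_k(S)-f_i(S)-f_l(S)\geq 0$.

Moreover, $g(\emptyset)=0$, all increments of $g$ are at least $3$, and $g\le L:=K_3(|W|+|X|+1)$.

*Prescribed values.* Prescribe the value (6) on the following sets:

- $\{i\}\cup S$, whenever $f_i(S)$ is prescribed;
- $c\cup S$ and $(c+i)\cup S$, for each corner $c$ labelled $i$ and $S\in\{\emptyset,X\}$.

These numbers can be computed without knowing a solution, and they lie between $3$ and $L$.

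Suppose that some integer-valued submodular function $g^*$ takes these values. Define $f^*_c(S)$ by solving (6) for $f_c(S)$, with $g^*$ in place of $g$. Every $f^*_c$ is a table, and $f^*_{\{i\}}$ has the values prescribed for $f_i$.

Let $c$ be a corner labelled $i$. As $h$ agrees on $c$, $c+i$ and $\{i\}$, submodularity of $g^*$ shows that
$$f^*_{c+i}-f^*_c\qquad\text{and}\qquad f^*_{c+i}-f^*_{\{i\}}$$
are non-increasing in $S$. Both vanish at $\emptyset$ and at $X$, and hence everywhere. Thus $f^*_c=f^*_{\{i\}}$. Submodularity of $g^*$ on the corners of an inequality, each joined with $S$, now gives (3) for the tables $f^*_{\{i\}}$. So the system is solvable and the formula is true.

*The matroid.* We use the standard expansion of Helgason (1974). Let $E_0:=(W\cup X)\times\{1,\dots,L\}$, and let $\pi$ be the projection to $W\cup X$. Each value prescribed above for a set $T$ becomes the prescribed rank of $\pi^{-1}(T)$. If a matroid $r$ has these ranks, then $g^*(T):=r(\pi^{-1}(T))$ shows that the formula is true.

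Conversely, if the formula is true, apply (M1) to $\varphi(J)=g(\pi(J))$. The resulting rank function is
$$r(Y)=\min_{T\subseteq W\cup X}\big\{g(T)+|Y\setminus\pi^{-1}(T)|\big\}.$$
Since $g$ is non-decreasing and at most $L$, we have $r(\pi^{-1}(T))=g(T)$. Since $g(T)\ge3$ for $T\ne\emptyset$, all sets of at most three elements are independent.

Finally, add eight elements and prescribe the Vámos ranks for all their subsets of size at least three. A direct sum gives (a). Any matroid meeting the prescription has the Vámos matroid as a restriction, which completes (b). □

## 4 MAIN RESULT

The sets in Lemma 2 are large, whereas a variable with two parents involves only three elements. We first remove this discrepancy.

### 4.1 FROM CIRCUITS TO LINES

The next lemma replaces a circuit by a shorter one together with some collinear triples. It applies to non-representable matroids as well.

**LEMMA 3** *Let $\{c_0,\dots,c_m\}$, $m\ge3$, be a circuit of a simple matroid $r$ on $E$. There is a simple extension of the same rank by points $p_1,\dots,p_m$ that form a circuit, such that the new collinear triples are exactly*

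- *the sets $\{p_i,e,e'\}$ with distinct $e,e'\in E$ on the line through $c_{i-1}$ and $c_i$, and*
- *the set $\{p_1,p_2,p_3\}$, if $m=3$.*

**Proof:** Let $P=\{p_1,\dots,p_m\}$. For $J\subseteq E\cup P$, obtain $\hat J\subseteq E$ by replacing each $p_i\in J$ with $c_{i-1}$ and $c_i$. Put
$$\varphi(J):=\begin{cases}r(\hat J)&\text{if }J\cap E\ne\emptyset,\\ r(\hat J)-1&\text{otherwise.}\end{cases}$$
Both $J\mapsto r(\hat J)$ and the indicator of $J\cap E\ne\emptyset$ are non-decreasing and submodular. So (M1) gives a matroid on $E\cup P$, and its restriction to $E$ is $r$.

For non-empty $J\subseteq P$, the set $\hat J$ consists of at least $|J|+1$ elements of the given circuit. Hence $r(\hat J)\ge\min\{|J|+1,m\}$. All proper subsets of $P$ are therefore independent, while $\varphi(P)=m-1$. Thus $P$ is a circuit.

A set that meets $E$ has $\varphi\ge2$ if it contains one new point, and $\varphi\ge3$ if it contains two. So the extension is simple, and a triple $\{e,p_i,p_j\}$ is never collinear. A triple $\{p_i,e,e'\}$ is collinear iff $r(\{c_{i-1},c_i,e,e'\})=2$. In particular, $c_{i-1}$ and $c_i$ span $p_i$, so the rank is unchanged. □

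**Example 1** For $m=3$, think of four coplanar points. A generic line in their plane meets the lines $c_0c_1$, $c_1c_2$, $c_2c_3$ in $p_1,p_2,p_3$. The coplanarity can now be deduced from collinear triples alone. From $c_0,c_1,c_2$ one reaches $p_1$ and $p_2$, then $p_3$, and finally $c_3$.

Let $\mathcal T$ be a collection of triples in a set $V$. Denote by $\langle Y\rangle$ the smallest superset of $Y$ that contains every triple of $\mathcal T$ of which it contains two points. A matroid on $V$ *respects* $\mathcal T$ if each point of each triple is spanned by the other two. In such a matroid $Y$ spans $\langle Y\rangle$.

**LEMMA 4** *Given the prescription from Lemma 2, one can compute in polynomial time a set $V\supseteq E$, a collection $\mathcal T$ of triples in $V$ and a set $Z=\{z_1,\dots,z_R\}\subseteq V$ such that:*

*(a) $\langle Z\rangle=V$, and for each $j<R$ there is $w_j\notin Z$ with $\{z_j,z_{j+1},w_j\}\in\mathcal T$;*

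*(b) every matroid of rank $R$ on $V$ that respects $\mathcal T$ meets the prescription;*

*(c) if the formula is true, $\mathcal T$ is the collection of all collinear triples of a simple matroid of rank $R$ on $V$.*

**Proof:** Let $R:=\max_i k_i\geq 4$. Assume first that the formula is true. Take the matroid from Lemma 2(a), truncate it to rank $R$, and extend it in three steps.

*Step 1.* For each $i$, write $S_i=\{s_1,\dots,s_\ell\}$ and repeat the following $k_i$ times. Put $q_1=s_1$ and, for $j=2,\dots,\ell$, add a new point $q_j$ freely to the span of $\{q_{j-1},s_j\}$. Let $B_i$ be the set of the $k_i$ final points $q_\ell$.

By (M2) and induction on $j$, a set of points present before such a chain was started spans $q_\ell$ iff it spans $S_i$. It follows that $B_i+s$ is a circuit for every $s\in S_i$. Indeed, it has $k_i+1$ points in a flat of rank $k_i$. If any $k_i$ of them are listed in order of creation, none is spanned by its predecessors.

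*Step 2.* Add $z_1,\dots,z_R$ freely to the span of $E$, and put
$$B_i^+:=B_i\cup\{z_{k_i+1},\dots,z_R\}.$$
By the same argument, $Z+e$ is a circuit for every $e\in E$, and $B_i^++z_j$ is a circuit for every $j\le k_i$.

*Step 3.* Order each of the circuits
$$B_i+s,\qquad Z+e,\qquad B_i^++z_j\tag{7}$$
with $s$, $e$ or $z_j$ last. In $Z+e$, list $Z$ in its natural order. Apply Lemma 3 to the circuit, then to the resulting circuit $p_1,\dots,p_m$, and so on, until a collinear triple is reached.

Let $V$ be the final ground set and $\mathcal T$ its collection of collinear triples. A circuit of size $m+1$ contributes fewer than $m^2$ points, so $V$ has polynomial size. Property (c) holds.

Now observe that $V$ and $\mathcal T$ can be computed *without knowing the matroid*. Initially there are no collinear triples. A point added in Step 1 forms one exactly with each pair of points of the relevant line. Step 2 creates none, and those of Step 3 are listed in Lemma 3. At each stage, the line through $a,b$ consists of $a$, $b$ and the points forming a listed triple with them. We use these rules to define $V$ and $\mathcal T$ for every formula, true or false. The rest of the proof uses only the rules.

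For each sequence $c_0,\dots,c_m$ occurring in Step 3 we have
$$c_m\in\langle\{c_0,\dots,c_{m-1}\}\rangle.\tag{8}$$
For $m=2$ the sequence is itself a triple of $\mathcal T$. For $m\geq3$, the right-hand side contains $p_1,\dots,p_{m-1}$, hence $p_m$ by induction, and hence $c_m$.

Applying (8) to $Z+e$ gives $E\subseteq\langle Z\rangle$. Every point outside $E\cup Z$ forms a triple with two older points, so $\langle Z\rangle=V$. The points $w_j$ are created by the first application of Lemma 3 to a sequence $Z+e$. This proves (a).

Let $r$ be as in (b). By (8), $\langle B_i^+\rangle$ contains $Z$, and hence all of $V$. As $|B_i^+|=R$, this set is a basis, and so $r(B_i)=k_i$. Step 1 gives $B_i\subseteq\langle S_i\rangle$, and (8) gives $S_i\subseteq\langle B_i\rangle$. Therefore $r(S_i)=k_i$. □

**THEOREM 1** *Given a simple matroid of rank three by its collinear triples, and an integer $R$, it is NEXP-complete to decide whether it is the truncation of a matroid of rank $R$.*

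**Proof:** A complete rank table can be guessed and checked in exponential time.

For hardness, compute $V,\mathcal T,R$ by Lemma 4. One can test in polynomial time whether $\mathcal T$ is the collection of collinear triples of a simple matroid of rank three. If it is not, the formula is false by Lemma 4(c), and we output a fixed negative instance. Otherwise we output this matroid and $R$.

If the formula is true, the answer is positive by Lemma 4(c). Conversely, a matroid of rank $R$ with the given truncation respects $\mathcal T$. The formula is then true by Lemmas 4(b) and 2(b). □

### 4.2 THE SEPARATION PROBLEM

**THEOREM 2** *The separation problem for matroid inequalities is NEXP-complete. Moreover, for every fixed $0<\delta\le1$, it is NEXP-hard to distinguish vectors in $\mathsf M$ from vectors that violate some inequality (1) by at least $n^{1-\delta}$. This holds even for vectors $\eta\in\mathsf P$ such that*

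- *$\eta(a\,|\,B)=0$ whenever $|B|>2$,*
- *the components of $\eta$ have a common denominator at most $n$, and*
- *$\eta$ satisfies the inequalities of all matroids representable over some field, and in particular all $k$-cluster inequalities.*

**Proof:** Membership in NEXP again follows by guessing the rank table. For hardness, take $V,\mathcal T,Z$ from Lemma 4. The vector $\eta$ will be a small perturbation of an average of graphs.

*The graphs.* Let $N$ consist of two layers, $V^0$ and $V^1$, with *twin* copies $a^0,a^1$ of each $a\in V$. Let $\mathcal J$ consist of $Z$ and, for each $j<R$, the two sets obtained from $Z$ by replacing $z_j$ or $z_{j+1}$ with $w_j$.

Every $J\in\mathcal J$ satisfies $\langle J\rangle=V$. So we can compute an acyclic directed graph on $V$ in which the points of $J$ have no parents and every other point has two parents, with which it forms a triple of $\mathcal T$. For each $J\in\mathcal J$ and $\tau\in\{0,1\}$ form the following graphs on $N$.

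- The *plain graph* has the graph just described on $V^\tau$. Each node of $V^{1-\tau}$ has its twin as its only parent.
- For each triple $\{a,b,c\}\in\mathcal T$ and each choice of $a$ in it, a *variant* is obtained from the plain graph by changing the parent set of $a^{1-\tau}$ to $\{b^\tau,c^\tau\}$.

All these graphs are acyclic, and in each of them the nodes of $V^{1-\tau}$ are childless. Let $G_1,\dots,G_\mu$ be the resulting list.

*The vector.* Take the average of $\eta_{G_1},\dots,\eta_{G_\mu}$ and add $1/(2\mu)$ to its component $(z_1^0\,|\,\{z_1^1\})$. Call the result $\eta$. Since $z_1^0$ has no parents in at least one of the graphs, $\eta\in\mathsf P$. For every matroid $r$ on $N$,
$$\mu\cdot\sigma_\eta(r)=\sum_{i=1}^{\mu}\sigma_{G_i}(r)-\tfrac12\big[\,r(\{z_1^0\})-r(z_1^0\,|\,\{z_1^1\})\,\big].\tag{9}$$

*A violated inequality solves the formula.* Suppose $\eta$ violates (1) for a matroid $r$. In (9), each $\sigma_{G_i}(r)$ is a non-negative integer and the bracket is $0$ or $1$. Hence all $\sigma_{G_i}(r)$ vanish, and $r(\{z_1^0\})=1$.

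Every element of $N$ is a loop or lies in a circuit within $C$, so $r(a\,|\,N\setminus\{a\})=0$ for all $a\in N$. By (2), every childless node of every $G_i$ is spanned by its parents. The plain graphs show that twins span each other. The variants then show that the restriction of $r$ to $V^0$ respects $\mathcal T$.

Thus, in a plain graph with $\tau=0$, every node that has parents is spanned by them. The equation $\sigma_{G_i}(r)=0$ for these graphs becomes
$$\sum_{a\in J}r(\{a^0\})=r(N)=r(V^0)\qquad\text{for all }J\in\mathcal J.$$
Comparing these equations gives $r(\{z_j^0\})=r(\{w_j^0\})=r(\{z_{j+1}^0\})$ for all $j<R$. All these ranks therefore equal $1$, and $r(V^0)=R$. By Lemmas 4(b) and 2(b), the formula is true and $r$ is not representable.

By § 2.2, it follows that $\sigma_\eta$ is always non-negative on representable matroids. If the formula is false, it is non-negative on all matroids.

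*A true formula gives negative slack.* Take the matroid from Lemma 4(c) and replace each point by two parallel twins. The resulting loopless matroid $r_0$ has $\sigma_{G_i}(r_0)=0$ for all $i$. By (9), $\sigma_\eta(r_0)=-1/(2\mu)$.

*Amplification.* Put $T:=(4\mu|N|)^{\lceil1/\delta\rceil}$. Take $T$ disjoint copies $N_1,\dots,N_T$ of $N$, with union $N'$. Let $\eta'$ agree with $\eta$ on each copy and vanish elsewhere. This is the output of the reduction. It has $n=T|N|$ variables and common denominator $2\mu\le n$.

For a matroid $r$ on $N'$ with restrictions $r_1,\dots,r_T$ to the copies, subadditivity gives
$$\sigma_{\eta'}(r)\ \ge\ \sum_{t=1}^T\sigma_\eta(r_t).$$
So $\eta'$ satisfies the inequalities of all representable matroids, and $\eta'\in\mathsf M$ if the formula is false.

If the formula is true, truncate the direct sum of $T$ copies of $r_0$ to rank $TR-1$. The result is connected: any two elements are parallel or lie in a basis of the direct sum, and such a basis becomes a circuit. Ranks of sets of at most three elements are unchanged. Hence $\eta'$ violates the inequality of this matroid by
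$$\frac{T}{2\mu}-1\ \ge\ \frac{T}{4\mu}\ \ge\ T^{1-\delta}|N|\ \ge\ n^{1-\delta}.\qquad\square$$

The limit of two parents is best possible. With at most one parent per node, the cluster inequalities and the constraints of $\mathsf P$ already describe the convex hull of the graphs (Edmonds, 1967). Separation then takes polynomial time.

Let $\mathsf M_2$ be the set of $\eta\in\mathsf M$ supported on parent sets of size at most two.

**COROLLARY 1** *(a) There is $\varepsilon>0$ such that no algorithm, deterministic or nondeterministic, decides the separation problem for the vectors of Theorem 2 in time $O(2^{n^\varepsilon})$.*

*(b) No polynomial algorithm finds a maximizer of a given rational linear objective over $\mathsf M_2$.*

**Proof:** By the nondeterministic time hierarchy theorem (Seiferas, Fischer, Meyer, 1978), some language in NEXP is not accepted in nondeterministic time $O(2^m)$ on inputs of length $m$. Theorem 2 reduces it to instances with $n=O(m^c)$ for some constant $c$. This gives (a) with $\varepsilon=1/(2c)$.

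The polytope $\mathsf M_2$ has dimension $O(n^3)$. It is defined by inequalities with coefficients $0,\pm1$ and integer right-hand sides between $0$ and $n$. For such polytopes, polynomial optimization implies polynomial separation (Grötschel, Lovász, Schrijver, 1988, Theorem 6.4.9). Thus (b) follows from (a). □

## 5 RANDOM GRAPH EXAMPLE

One could respond to Theorem 2 by using representable matroids only. This section shows how much may be lost. The proof of the next lemma uncrosses small index sets and uses expansion for large ones, an idea that appears in the matroid construction of Balcan and Harvey (2018).

**LEMMA 5** *Let each $a\in N$ have a set $B_a\subseteq N\setminus\{a\}$, and put $D(U):=\bigcup_{a\in U}(B_a+a)$. Let $t\geq 0$ be an integer such that $|N\setminus D(U)|\le t$ whenever $|U|>t$. Then*
$$\sum_{a\in N}\eta(a\,|\,B_a)\le3t+1\qquad\text{for all }\eta\in\mathsf M.$$

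**Proof:** For $U,Y\subseteq N$ put
$$\psi_U(Y):=3t+1-|U|+|Y\cap D(U)|,\qquad\rho(Y):=\min\Big\{|Y|,\ \min_{|U|\le t}\psi_U(Y)\Big\}.$$
If $t<|U|\le2t+1$, then $|Y|\le t+|Y\cap D(U)|\le\psi_U(Y)$. Hence
$$\rho\le\psi_U\qquad\text{whenever }|U|\le2t+1.\tag{10}$$

Clearly $\rho(\emptyset)=0$, and all increments of $\rho$ are $0$ or $1$. To check submodularity, take $Y,Y'\subseteq N$. If one of them, say $Y'$, has $\rho(Y')=|Y'|$, add the inequalities $\rho(Y\cup Y')\le\rho(Y)+|Y'\setminus Y|$ and $\rho(Y\cap Y')\le|Y\cap Y'|$. Otherwise let $U,U'$ attain the two minima. Counting each element separately gives
$$\psi_{U\cup U'}(Y\cap Y')+\psi_{U\cap U'}(Y\cup Y')\le\psi_U(Y)+\psi_{U'}(Y'),$$
and (10) applies. Thus $\rho$ is a matroid, of rank at most $\psi_\emptyset(N)=3t+1$.

Next let $Y=N\setminus(B_a+a)$. We claim that $\rho(a\,|\,Y)=1$. This is clear if $\rho(Y+a)=|Y|+1$. Otherwise $\rho(Y+a)=\psi_U(Y+a)$ for some $U$ with $|U|\le t$. If $a\in U$, then $\psi_U(Y)=\psi_U(Y+a)-1$. If $a\notin U$, then $\psi_{U+a}(Y)=\psi_U(Y)-1\leq\psi_U(Y+a)-1$. In both cases (10) proves the claim.

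The dual matroid $r(Y)=|Y|-\rho(N)+\rho(N\setminus Y)$ therefore has $r(a\,|\,B_a)=0$ for every $a$, and $r(N)\ge n-3t-1$. For $\eta\in\mathsf M$ we obtain
$$0\le\sigma_\eta(r)\le\sum_{a\in N}\big(1-\eta(a\,|\,B_a)\big)-(n-3t-1).\qquad\square$$

**THEOREM 3** *Fix a field $\mathbb K$. Let $B_a$ be the neighbourhood of $a$ in a uniformly random undirected graph on $N$. With probability tending to one, the maximum of $\sum_a\eta(a\,|\,B_a)$ is*

*(a) $(2+o(1))\log n$ over $\mathsf F$;*

*(b) at most $6\log n+1$ over $\mathsf M$;*

*(c) $\Omega(n/\log^2n)$ over the vectors in $\mathsf P$ that satisfy the inequalities of all $\mathbb K$-representable matroids.*

For $\mathbb K=\mathbb R$, the inequalities in (c) include those of all uniform and all graphic matroids.

**Proof:** With probability tending to one, all $B_a$ are non-empty. A set of nodes can simultaneously receive the parent sets $B_a$ iff it is an independent set of the random graph. So (a) is the classic estimate of the independence number (Bollobás, 2001).

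Let $s=\lceil2\log n\rceil$. The expected number of pairs of disjoint $s$-sets with no edge between them is at most $(n^s/s!)^2\,2^{-s^2}\le1/(s!)^2$. Lemma 5 with $t=s-1$ gives (b).

For (c), recall that the *minrank* of a graph is the least rank of a matrix over $\mathbb K$ with non-zero diagonal entries and with zeros at all distinct non-adjacent pairs. For the random graph it is at least $n/(80\log n)$ with probability tending to one (Alon *et al.*, 2020, Theorem 1.2).

Let $v$ be any number exceeding the maximum in (c), and let $Y\subseteq N$ with $|Y|\ge v$. Put weight $v/|Y|$ on each component $(a\,|\,B_a)$ with $a\in Y$. This vector lies in $\mathsf P$ and has value $v$, so it violates (1) for a $\mathbb K$-representable matroid $r$ on some $C$. That is,
$$|C|-r(C)<v|U|/|Y|,\qquad\text{where }U:=\{a\in Y\cap C:\ r(a\,|\,B_a)=0\}.$$
In particular, $U\neq\emptyset$. In a representation of $r$, each $a\in U$ has a linear dependence supported on $B_a+a$ with a non-zero coefficient at $a$. These dependences lie in a space of dimension $|C|-r(C)$. So the subgraph induced on $U$ has minrank less than $v|U|/|Y|$.

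Start with $Y=N$ and repeatedly remove such a set $U$ until fewer than $v$ nodes remain. The ratios $|U|/|Y|$ sum to at most $1+\ln n$. A block-diagonal matrix then shows that the whole graph has minrank at most $v(2+\ln n)$. This proves (c). □

## 6 CONCLUSIONS

Theorem 2 answers the question raised in (Studený, 2015): a polynomial separation algorithm for all matroid inequalities does not exist. By Corollary 1, the task cannot even be reduced in polynomial time to an auxiliary integer program, as it is for cluster inequalities. The learning problem can be solved in time $2^{O(n)}$ by dynamic programming (Silander, Myllymäki, 2006). Separation cannot be solved in time $2^{\mathrm{poly}(n)}$ unless $\mathrm{EXP}=\mathrm{NEXP}$.

For matroid theory, Theorem 1 shows that the highest rank to which a point-line configuration can be erected has no characterization by certificates checkable in polynomial time.

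These are worst-case statements. They do not exclude useful heuristics, algorithms for subclasses of matroids, or algorithms allowed to return other valid inequalities. Theorem 3 suggests looking for such subclasses among non-representable matroids, and the construction in Lemma 5 provides a first candidate.
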